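# Combining Arbitrary Learners: Extra Samples and the Minimax Optimality of Hold-Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $K$ learning algorithms and $n+m$ examples, how closely can we match the best algorithm trained on $n$ examples? Hold-out validation leaves a remainder of order $\sqrt{\log K/m}$ under zero-one loss and $\log K/m$ under squared or logarithmic loss. The classical lower bounds have $n+m$ in place of $m$, which leaves room for cross-validation, bagging or stacking to do far better. We close this gap. For all $n$, $m$ and $K$, the hold-out rates are minimax optimal among all procedures, including those with full knowledge of the algorithms and unlimited computation. The remainder $\log K/m$ stays necessary when the best risk is multiplied by any fixed constant $L$. Under logarithmic loss, hold-out is optimal with the exact constant as $K\to\infty$. We also identify a regime in which reusing data helps: for zero-one loss, fixed $K$ and $L\ge2$, the optimal remainder has order $1/(Lm)+1/(n+m)$.

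## 1. Introduction

A practitioner with several learning algorithms must use one dataset both to train them and to decide which to trust. The simplest solution trains on $n$ examples and validates on the other $m$. This looks wasteful when $m$ is much smaller than $n$, because most examples never serve for validation. Cross-validation lets every example play both roles. Yet its oracle inequalities for general algorithms still have a remainder governed by the size of one validation fold. Is this a weakness of the analysis, of cross-validation, or of every possible procedure?

We pose this as a minimax problem. A procedure receives $n+m$ examples and competes with the best of $K$ given learners at sample size $n$. It may inspect the learners, retrain them on any data, and output any prediction. Nothing is assumed about the learners or the distribution. Lower bounds for fixed dictionaries give a remainder of order $\log K/(n+m)$ under squared loss, while hold-out gives $\log K/m$. The ratio is unbounded, and to our knowledge the correct order was not known.

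We determine it for every $n$, $m$ and $K$. First, we prove that the hold-out rates are optimal for zero-one and squared loss. Second, we show that a larger fixed leading constant cannot remove the term $\log K/m$. Third, we obtain the exact asymptotic constant for logarithmic loss. Finally, we construct a procedure that improves on hold-out when the best learner makes far fewer than one mistake per $m$ examples, and we prove that its remainder is optimal for fixed $K$.

## 2. Related Work

**Hold-out and cross-validation.** Oracle inequalities for hold-out are classical (Györfi et al., 2002). They extend to multi-fold cross-validation and its averaged variants (van der Vaart et al., 2006; Lecué and Mitchell, 2012; Maillard et al., 2021). For general learners, these results compare with the best learner at the reduced sample size, and their remainders depend on the size of one fold.

**Aggregation.** Optimal rates for a fixed dictionary are known (Tsybakov, 2003; Audibert, 2009). For squared and logarithmic loss they are attained by progressive mixtures (Yang, 2000; Catoni, 2004). In Gaussian fixed-design regression, projection and affine estimators can be aggregated without splitting the data (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018; Peng, 2026). Dalalyan and Salmon (2012, Section 3.3) doubt that this extends to general estimators. We study the distribution-free i.i.d. model with an arbitrary number of extra examples.

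**Limits of risk estimation.** Blum et al. (1999) and Kearns and Ron (1999) compare cross-validation with simpler estimates of risk, and Nachum et al. (2026) study its minimax limits. Gastpar et al. (2024) use parity functions to show that risk cannot always be estimated from the training set. Luo and Barber (2024) prove limits on black-box tests of algorithm performance. These results do not imply ours, because a procedure can predict well without estimating any learner's risk.

**Tools.** We use additive secret sharing for general access structures (Ito et al., 1987). Hiding information until enough examples have arrived goes back to Decatur et al. (1999). Our noisy product measurements are those of Sourlas (1989). The use of many rare conditions to create a sharp threshold follows the idea of Talagrand's (1996) random formulas, and the logarithmic-loss example uses coset coding (Ozarow and Wyner, 1984). Our new upper bound uses one-inclusion graphs (Haussler et al., 1994) with vertex-dependent budgets, as in Asilis et al. (2024).

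**Summary.** Earlier lower bounds concern fixed dictionaries, particular validation schemes, or the evaluation of risk. Ours concern prediction, hold for all procedures, and do not weaken as $n$ grows.

## 3. Problem Setup

Examples $(X,Y)$ are drawn i.i.d. from an unknown distribution $P$. A *learner* $A$ is a measurable, possibly randomized map from a sample and a test input to a prediction. We write $R_t(A,P)$ for its expected loss on a fresh example after training on $t$ examples. We consider three losses.

- **Zero-one loss** ($01$): labels and predictions are binary.
- **Squared loss** ($\mathrm{sq}$): labels and predictions lie in $[0,1]$.
- **Logarithmic loss** ($\log$): the label set is finite and a prediction is a distribution on it.

Throughout, $n\ge0$, $m\ge1$, $K\ge2$ and $N=n+m$.

**Definition 3.1 (Minimax remainder).** For a leading constant $L\ge1$, let
$$
\Delta_L(n,m,K)=\sup_{A_1,\dots,A_K}\ \inf_{B}\ \sup_P\Big\{R_N(B,P)-L\min_{j\le K}R_n(A_j,P)\Big\}.
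$$
The first supremum also ranges over input spaces and, for logarithmic loss, over finite label sets. The last ranges over distributions for which the minimum is finite. A superscript indicates the loss.

The procedure $B$ is chosen after the learners, so it can use any property of them. The remainder is nonincreasing in $L$ and nondecreasing in $K$.

## 4. Method

### 4.1 The Hold-Out Aggregate

Our benchmark is the standard combination of sample splitting and exponential weights.

> **Algorithm 1: Hold-Out Aggregate**
>
> 1. Train every learner on the first $n$ examples.
> 2. Draw $t$ uniformly from $\{0,\dots,m\}$. Weight learner $j$ in proportion to $e^{-\eta S_j}$, where $S_j$ is its total loss on the next $t$ examples.
> 3. Output the weighted average of the predictions. Under zero-one loss, output the prediction of a learner drawn according to the weights.

### 4.2 The Orientation Aggregate

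For zero-one loss we also study a procedure that validates on all examples. Fix inputs $x_1,\dots,x_q$ with $q=N+1$, and fix the learners' random seeds. Given a labeling $y\in\{0,1\}^q$ and a set $I$ of $m+1$ indices, train $A_j$ on the examples outside $I$ and record its error rate on $I$. Let $\mathrm{cv}_j(y)$ be the average of this rate over all $I$, and let $\mathrm{cv}(y)=\min_j\mathrm{cv}_j(y)$. Give $y$ the budget
$$
b(y)=\Big\lceil Lq\,\mathrm{cv}(y)+\frac{5(K-1)^2N}{Lm}+\frac{K-1}{2}\Big\rceil. \tag{1}
$$

> **Algorithm 2: Orientation Aggregate**
>
> 1. Draw the seeds. Insert the test input at a uniformly random position among the $N$ training inputs.
> 2. Without using the observed labels or the test position, assign each edge of the cube $\{0,1\}^q$ to one of its endpoints, so that each $y$ receives at most $b(y)$ edges.
> 3. The two completions of the observed labels form an edge. Predict according to the endpoint that did not receive it.

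We prove that the assignment in Step 2 exists whenever $L\ge10(K-1)$.

## 5. Theoretical Analysis

### 5.1 The Hold-Out Benchmark

**Proposition 5.1 (Known upper bounds).** Algorithm 1, with a suitable $\eta$, gives
$$
\Delta_1^{01}\le\sqrt{\frac{\log K}{2(m+1)}},\qquad
\Delta_1^{\rm sq}\le\frac{2\log K}{m+1},\qquad
\Delta_1^{\log}\le\frac{\log K}{m+1}.
$$
For $L>1$ it also gives $\Delta_L^{01}\le\frac{L}{L-1}\cdot\frac{\log K}{m+1}$.

*The standard proof is recalled in Appendix B.1.*

### 5.2 Minimax Lower Bounds

All hard distributions below have deterministic labels. Risk therefore equals excess risk, and the bounds apply to oracle inequalities stated in either form.

**Theorem 5.2 (Leading constant one).** For all $n$, $m$ and $K$,
$$
\Delta_1^{01}(n,m,K)\ge\frac1{250}\min\Big\{1,\sqrt{\frac{\lfloor\log_2K\rfloor}{m}}\Big\}.
$$

*See Appendix B.2.*

**Theorem 5.3 (Any leading constant).** There is an absolute constant $c>0$ such that, for zero-one or squared loss, all $n,m,K$ and all $L\ge1$,
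$$
\Delta_L(n,m,K)\ge\frac{c}{L\log(2L)}\min\Big\{1,\frac{\log K}{m}\Big\}. \tag{2}
$$
Moreover,
$$
\Delta_L(n,m,2)\ge\max\Big\{\frac1{4096\,Lm},\ \frac1{16N}\Big\}. \tag{3}
$$

*See Appendix B.3.*

**Theorem 5.4 (Exact constant).** For every fixed $L\ge1$, as $K\to\infty$,
$$
\Delta_L^{\log}(n,m,K)=(1-o(1))\,\frac{\log K}{m+1},
$$
uniformly in $n$ and $m$.

*See Appendix B.4.*

Zero-one and squared loss are bounded by one. Combining this fact with the results above gives the following rates.

**Corollary 5.5 (Optimality of hold-out).** Uniformly in $n$, $m$ and $K$, with constants depending only on $L$:

| Loss | Leading constant | Order of $\Delta_L(n,m,K)$ |
|---|---|---|
| Zero-one | $L=1$ | $\min\{1,\sqrt{\log K/m}\}$ |
| Zero-one | fixed $L>1$ | $\min\{1,\log K/m\}$ |
| Squared | fixed $L\ge1$ | $\min\{1,\log K/m\}$ |

**Implication.** For small $\varepsilon$, coming within $\varepsilon$ of the best learner takes $\Theta(\varepsilon^{-2}\log K)$ extra examples in classification and $\Theta(\varepsilon^{-1}\log K)$ in regression, however large $n$ is.

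For $V$-fold cross-validation, $m=N/V$. The factor $V$ in the usual remainder $V\log K/N$ is thus necessary, even if cross-validation is replaced by any other procedure with the same comparator. For the leave-one-out comparator, the remainder does not tend to zero.

### 5.3 Upper Bounds Beyond Hold-Out

The lower bounds weaken as $L$ grows. This reflects a real gain from reusing data.

**Theorem 5.6 (Orientation Aggregate).** Under zero-one loss, if $L\ge10(K-1)$, Algorithm 2 is well defined and satisfies, for every $P$,
$$
R_N(B,P)\le L\min_jR_n(A_j,P)+\frac{5(K-1)^2}{Lm}+\frac{K+1}{2(N+1)}.
$$
Consequently, for each fixed $K$ and uniformly in $n$, $m$ and $L\ge2$,
$$
\Delta_L^{01}(n,m,K)\asymp\frac1{Lm}+\frac1{n+m}.
$$

*See Appendix B.5.*

**Implication.** Suppose $K=2$ and the better learner is known to have risk at most $r$, where $0<r\le1/(20m)$. Taking $L=\sqrt{5/(rm)}$ gives risk $O(\sqrt{r/m}+1/N)$. This improves on the hold-out rate $1/m$ when $r\ll1/m$ and $m\ll n$.

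### 5.4 Proof Intuition: Evidence That Arrives Late

A hidden index $J$ specifies the good learner. Knowing $J$ must help to predict a new label. At the same time, the whole sample must say little about $J$, although each training example could itself serve as a test example.

We arrange that every set of $k$ inputs jointly reveals a noisy measurement of each sign in $J$, multiplied by the product of their labels. With $t$ examples, the evidence about $J$ is then proportional to $\binom tk$. For $k\asymp n/m$, this quantity changes by only a constant factor between $n$ and $N$. One further example adds a fraction of order $1/m$ of the total, whereas for a fixed dictionary the fraction is $1/N$. For a learner that knows $J$, this increment is information about the new label.

## 6. Discussion

**Scope of the guarantees.** The results are worst-case statements about expected risk. They show that a better oracle inequality with a fixed leading constant requires an assumption on the learners or the distribution. They do not rule out gains under stability or under restricted noise models.

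**Size of the constructions.** The hard inputs are very large, and Theorem 5.4 uses large label sets. Algorithm 2 takes exponential time.

**Limitations.** We do not determine the exact constants for zero-one or squared loss. We also leave open the precise dependence on $L$ as $L\downarrow1$ under zero-one loss, and the joint dependence on $L$ and $K$ when both grow.

## 7. Conclusion

For arbitrary learners and any fixed leading constant, the minimax cost of combining them is governed by the number of extra examples. Hold-out attains this cost up to constants, and with the exact asymptotic constant under logarithmic loss. Reusing the training data does improve the order of the guarantee when the best learner is so accurate that a validation set would rarely contain one of its mistakes.

## Appendix A. Notation and Preliminaries

**Bayesian reduction.** Let $(J,P)$ be random, with $J$ taking at most $K$ values. A supremum dominates an average, and $\min_jR_n(A_j,P)\le R_n(A_J,P)$. Hence, for any learners,
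$$
\Delta_L(n,m,K)\ge\inf_B\mathbb E R_N(B,P)-L\,\mathbb E R_n(A_J,P). \tag{4}
$$

**Two elementary facts.** For $x\ge0$ we have $1-e^{-x}\ge\frac12\min\{1,x\}$. Also, $s$ independent uniform vectors fail to span $\mathbb F_2^r$ with probability at most $2^{r-s}$, by a union bound over nonzero linear functionals.

**The message game.** Let $\pi$ be a distribution on a finite set $\Omega$. Consider a random index $J$, a random binary function $f$ on $\Omega$, and random real vectors $s_T$, called *messages*, indexed by the nonempty sets $T\subseteq\Omega$. These may be dependent. Independently of them, draw $\omega_1,\dots,\omega_{t+1}$ i.i.d. from $\pi$. The player observes

- all the points $\omega_1,\dots,\omega_{t+1}$,
- the labels $f(\omega_1),\dots,f(\omega_t)$, and
- the messages $s_T$ for all $T\subseteq\{\omega_1,\dots,\omega_{t+1}\}$.

The player must predict $Y=f(\omega_{t+1})$.

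**Lemma A.1 (Realizing the game).** There are an input space and a random distribution $P$ with deterministic labels, defined jointly with $J$, with the following property. For every $t$, each strategy in the message game yields a learner with the same expected loss given $J$, and each learner yields such a strategy.

*Proof.* Encode the messages by a Borel injection into a torus. Independently for each $T$, draw shares $(z_{T,\omega})_{\omega\in T}$ uniformly from the torus, subject to their sum being the code of $s_T$. Put
$$
X(\omega)=\big(\omega,(z_{T,\omega})_{T\ni\omega}\big).
$$
Given $f$ and the shares, let $P$ be the law of $(X(\omega),f(\omega))$ for $\omega\sim\pi$.

Fix $S\subseteq\Omega$. The inputs $(X(\omega))_{\omega\in S}$ determine $s_T$ for each $T\subseteq S$, so a learner can run any strategy. For $T\not\subseteq S$, the observed shares of $s_T$ are independent and uniform, whatever the value of $s_T$. Thus the law of these inputs given $(J,f,s)$ depends only on $(s_T)_{T\subseteq S}$. A player can therefore simulate the inputs and run any learner. ∎

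**Distinct points.** In each use of the lemma, a point of $\Omega$ includes an independent uniform serial number in $\{1,\dots,D\}$. We compute losses conditionally on the serial numbers being distinct, and the resulting bounds do not depend on $D$. For losses in $[0,1]$, this conditioning changes each risk by at most $(N+1)^2/D$. Since $\Delta_L$ is a supremum over input spaces, we may let $D\to\infty$ in (4).

## Appendix B. Detailed Proofs

### B.1 Proof of Proposition 5.1

Condition on the trained predictors. Let $\ell_{j,1},\dots,\ell_{j,m+1}$ be the losses of predictor $j$ on $m+1$ fresh examples, and let $p^{(t)}$ be the weights after $t$ of them. Telescoping gives, for every $j$,
$$
\sum_{t=0}^m-\log\sum_ip_i^{(t)}e^{-\eta\ell_{i,t+1}}\le\log K+\eta\sum_{t=1}^{m+1}\ell_{j,t}.
$$
Let $x_t$ be the loss of the aggregate with weights $p^{(t)}$ on example $t+1$, averaged over any random draw of a learner. The $t$-th summand on the left is bounded below as follows.

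- Under logarithmic loss with $\eta=1$, it equals $x_t$.
- Under squared loss with $\eta=1/2$, it is at least $x_t/2$, because $a\mapsto e^{-(a-y)^2/2}$ is concave on $[0,1]$.
- Under zero-one loss, it is at least $\eta x_t-\eta^2/8$ by Hoeffding's lemma. It is also at least $(1-e^{-\eta})x_t\ge\eta x_t/(1+\eta)$.

Take expectations and divide by $m+1$. For the two zero-one bounds, use $\eta=\sqrt{8\log K/(m+1)}$ and $\eta=L-1$ respectively. ∎

### B.2 Proof of Theorem 5.2

**Step 1: Construction.** Write the labels as $\pm1$, and set
$$
d=\min\{\lfloor\log_2K\rfloor,m\},\qquad k=\lfloor n/(2m)\rfloor+1.
$$
Let $\Omega=\{1,\dots,D\}$. The labels $f(\omega)$ and the coordinates of $J\in\{\pm1\}^d$ are independent uniform signs. Each set $T$ of size $k$ has the message
$$
s_{T,l}=\sigma J_l\prod_{\omega\in T}f(\omega)+g_{T,l},\qquad l=1,\dots,d,
$$
where the $g_{T,l}$ are independent standard Gaussians. All other messages are zero. Define
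$$
\lambda=\sigma^2\binom Nk,\qquad\mu_t=\sigma^2\binom t{k-1},
$$
and choose $\sigma$ so that $\lambda=1/200$.

**Step 2: Signal strengths.** Since $k-1\le n/(2m)\le n/2$,
$$
1\le\frac{\mu_N}{\mu_n}=\prod_{i=0}^{k-2}\Big(1+\frac m{n-i}\Big)\le e.
$$
Next, $\mu_N/\lambda=k/(N-k+1)$. We have $N\le3mk$, $k\le(n+2m)/(2m)$ and $N-k+1\ge(n+2m)/2$. Therefore
$$
\frac\lambda{3m}\le\mu_N\le\frac\lambda m. \tag{5}
$$

**Step 3: The learner that knows $J$.** With $t$ labeled points, there are $\binom t{k-1}$ observed $k$-sets that contain the test point. Multiply each of their messages by the product of the $k-1$ known labels, add the results, and divide by $\binom t{k-1}^{1/2}$. This gives statistics
$$
Z_l\sim\mathcal N(\sqrt{\mu_t}\,J_lY,\,1),\qquad l=1,\dots,d,
$$
which are independent given $(J,Y)$.

For $j\in\{\pm1\}^d$, let $A_j$ predict the sign of $\sum_lj_lZ_l$. By (5), $d\mu_n\le1$. Writing $\Phi$ for the standard normal distribution function, we obtain
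$$
\mathbb E R_n(A_J,P)=\Phi(-\sqrt{d\mu_n})\le\frac12-\frac{\sqrt{d\mu_n}}3\le\frac12-\frac{\sqrt{d\mu_N}}{3\sqrt e}. \tag{6}
$$

**Step 4: An arbitrary procedure.** Now take $t=N$. Treating the $k$-sets inside the training sample in the same way gives $U_l\sim\mathcal N(\sqrt\lambda J_l,1)$. The training labels are independent of $(J,Y)$. Given those labels, the Gaussian likelihood shows that $(U,Z)$ is sufficient for $(J,Y)$.

Let $Q_y$ be the law of $(U,Z)$ given $Y=y$. The pairs $(U_l,Z_l)$ are independent under $Q_y$. Let $Q$ be the product of all one-dimensional marginals, which does not depend on $y$. Averaging over $J_l$ shows that the density of one pair relative to the product of its marginals is
$$
\frac{\cosh(\sqrt\lambda u+y\sqrt{\mu_N}z)}{\cosh(\sqrt\lambda u)\cosh(\sqrt{\mu_N}z)}
=1+y\tanh(\sqrt\lambda u)\tanh(\sqrt{\mu_N}z).
$$
Since $|\tanh x|\le|x|$, the corresponding $\chi^2$ divergence is at most $\lambda(1+\lambda)\mu_N(1+\mu_N)\le4\lambda\mu_N$. Hence $\mathrm{KL}(Q_y\|Q)\le4d\lambda\mu_N$. Pinsker's inequality and the triangle inequality give, for every $B$,
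$$
\mathbb E R_N(B,P)\ge\frac{1-\mathrm{TV}(Q_1,Q_{-1})}2\ge\frac12-\sqrt{2\lambda d\mu_N}=\frac12-\frac{\sqrt{d\mu_N}}{10}. \tag{7}
$$

**Step 5: Conclusion.** We have $1/(3\sqrt e)>1/5$. Combining (4)–(7),
$$
\Delta_1^{01}\ge\frac{\sqrt{d\mu_N}}{10}\ge\frac1{10}\sqrt{\frac d{600m}}\ge\frac1{250}\sqrt{\frac dm}.\qquad∎
$$

### B.3 Proof of Theorem 5.3

Labels lie in $\{0,1\}$, which we identify with $\mathbb F_2$. When the test label is conditionally uniform, every prediction has expected loss at least $1/4$ under either loss. Our learners predict in $\{0,1\}$, so their two risks coincide.

**Step 0: The fixed-dictionary bound.** Take two inputs. One has probability $1/(2N)$ and a uniform label $J$, and the other has label zero. A learner that knows $J$ has risk zero. The rare input is absent from the sample with probability at least $1/2$. Thus (4) gives $\Delta_L(n,m,2)\ge1/(16N)$.

**Step 1: The block model.** There are $M$ blocks, with independent uniform parameters $w_h\in\mathbb F_2^k$. A point *touches* each block independently with probability $\beta$. For each block $h$ that it touches, it carries an independent vector $v_h\in\mathbb F_2^k$, whose law is specified below. Its label is
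$$
f(\omega)=\sum_{h\text{ touched by }\omega}\langle w_h,v_h\rangle.
$$
The message $s_T$ lists $w_h$ for every block touched by more than $k$ points of $T$.

Call a block *hidden* if at most $k$ observed points touch it, counting the test point. The available messages reveal exactly the parameters of the other blocks.

Suppose that the test point touches a hidden block $h$, and that its vector lies outside the span of the training vectors for that block. Choose $z$ orthogonal to those training vectors but not to the test vector. The map $w_h\mapsto w_h+z$ preserves the prior and all observations, and it flips $Y$. So $Y$ is conditionally uniform on this event. We then call $h$ *ambiguous*.

**Step 2: Two learners.** Take $k=1$, $v_h=1$, $\beta=1/(2m)$ and $J=\sum_hw_h$.

If $(1-\beta)^n>1/(32L)$, then $N\le m(1+2\log(32L))\le8Lm$, and Step 0 already proves (3). Otherwise, put $u=M(1-\beta)^n$ and choose $M$ so that
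$$
\frac1{64L}\le u\le\frac1{32L}.
$$
With $N$ training points, each block is independently ambiguous with probability $\beta(1-\beta)^N\ge\beta(1-\beta)^n/2$. Hence, for every $B$,
$$
\mathbb E R_N(B,P)\ge\tfrac14\big(1-e^{-\beta u/2}\big)\ge\frac{\beta u}{16}.
$$

Now consider $n$ training points and a learner that knows $J$. Call a block *private* to a point if no other observed point touches it. If the test point has no private block, the messages determine $Y$.

In general, each training label reveals the sum of $w_h$ over that point's private blocks. If every block is touched by some observed point, subtracting these sums and the revealed parameters from $J$ gives the corresponding sum for the test point. This again determines $Y$.

So the learner can fail only if one block is private to the test point and another is untouched. By a union bound over pairs of blocks, this has probability at most $\beta u^2$. By (4),
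$$
\Delta_L(n,m,2)\ge\beta u\Big(\frac1{16}-Lu\Big)\ge\frac1{4096Lm}.
$$
This proves (3).

**Step 3: Parameters for many learners.** Let $d=\lfloor\log_2K\rfloor$ and $\Lambda=\lceil\log_2(384L)\rceil$. If $d<2\Lambda$, then (2) follows from (3). Otherwise set
$$
g=\min\{m,\lfloor d/(2\Lambda)\rfloor\}\ge1,\qquad\beta=\frac g{2m},\qquad F(x)=\Pr\{\mathrm{Bin}(n,\beta)\le x\}.
$$
Let $k$ be the smallest integer with $F(k-g)>F(k)/2$. Such an integer exists, and $k\ge g$. Put $p=F(k)$. By minimality, $F(x-g)\le F(x)/2$ for every integer $x<k$. Therefore
$$
F(k-g)>p/2,\qquad F(k-1-\Lambda g)\le2^{-\Lambda}p. \tag{8}
$$
Take $M=\lceil2^{-\Lambda}/p\rceil$, so that
$$
(M-1)p<2^{-\Lambda}\le Mp\le2. \tag{9}
$$
Let the vectors $v_h$ be uniform on $\mathbb F_2^k$. Let $J$ consist of the first $\min\{d,k\}$ coordinates of $\sum_hw_h$.

**Step 4: An arbitrary procedure.** Markov's inequality gives $\Pr\{\mathrm{Bin}(m,\beta)<g\}\ge1/2$. By (8), a given block is therefore touched by at most $k-1$ of the $N$ training points with probability at least $p/4$. Given this event, the test point touches the block, with a vector outside the span of the training vectors, with probability at least $\beta/2$.

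So each block is independently ambiguous with probability at least $\beta p/8$. Since $M\beta p\le1$, every $B$ satisfies
$$
\mathbb E R_N(B,P)\ge\tfrac14\big(1-e^{-M\beta p/8}\big)\ge\frac{M\beta p}{64}. \tag{10}
$$

**Step 5: The learner that knows $J$.** With $n$ training points, this learner outputs $Y$ whenever its observations and $J$ determine it. It can fail only if the test point touches a hidden block $h$. Let $a\le k-1$ be the number of training points that touch $h$.

If $h$ is the only hidden block, the learner recovers the first $\min\{d,k\}$ coordinates of $w_h$ from $J$. From the labels it also recovers the inner products of $w_h$ with the $a$ training vectors. Failure thus requires one of three further events. For each, we bound its probability jointly with the event that the test point touches $h$ and $h$ is hidden.

1. Another block is hidden. Blocks are independent and each is hidden with probability at most $p$, so the bound is $\beta p\cdot(M-1)p$.
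2. We have $a\le k-1-\Lambda g$. By (8), the bound is $2^{-\Lambda}\beta p$.
3. We have $k>d$ and $a\ge k-\Lambda g$, but the training vectors, restricted to the last $k-d$ coordinates, do not span $\mathbb F_2^{k-d}$. Given $a$, this has probability at most $2^{k-d-a}\le2^{\Lambda g-d}\le2^{-\Lambda}$. The bound is $2^{-\Lambda}\beta p$.

Summing over $h$ and using (9),
$$
\mathbb E R_n(A_J,P)\le3\cdot2^{-\Lambda}M\beta p\le\frac{M\beta p}{128L}. \tag{11}
$$

**Step 6: Conclusion.** By (4) and (9)–(11),
$$
\Delta_L\ge\frac{M\beta p}{128}\ge\frac{2^{-\Lambda}g}{256m}.
$$
Finally, $2^{-\Lambda}\ge1/(768L)$, $g\ge\min\{m,d/(4\Lambda)\}$ and $\Lambda=O(\log(2L))$. This proves (2). ∎

### B.4 Proof of Theorem 5.4

The upper bound is in Proposition 5.1. The lower bound does not use Lemma A.1.

**Step 1: Construction.** Let $d=\lfloor\log_2K\rfloor$ be large. Set
$$
r=\lceil d^{5/4}\rceil,\qquad\gamma=d^{3/4},\qquad a_0=r+\gamma,\qquad a_1=r+d-\gamma.
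$$
Define $\beta$ by $(1-\beta)^{m+1}=a_0/a_1$. Put $M=\lceil a_1(1-\beta)^{-n}\rceil$ and $u_t=M(1-\beta)^t$. Then
$$
u_n\le a_1+1,\qquad u_{N+1}\ge a_0,\qquad u_n\le2u_{N+1}.
$$
Bernoulli's inequality gives $(m+1)\beta\ge(a_1-a_0)/a_1$, so
$$
\beta u_{N+1}\ge\frac{a_0}{a_1}\cdot\frac{d-2\gamma}{m+1}=\big(1-O(d^{-1/4})\big)\frac d{m+1}. \tag{12}
$$

The input $X$ is a subset of $\{1,\dots,M\}$ that contains each coordinate independently with probability $\beta$. For a parameter $w\in\mathbb F_2^M$, the label is $Y=(w_h\mathbf 1\{h\in X\})_{h\le M}$.

Let $G$ be a uniform $(r+d)\times M$ binary matrix, with upper $r$ rows $G_0$ and lower $d$ rows $G_1$. Draw $w$ uniformly from $\ker G_0$ and put $J=G_1w$. The matrix is known to all learners and to $B$. We apply (4) for each $G$ and then average over $G$.

Call a coordinate *unseen* if it belongs to no training input.

**Step 2: The learner that knows $J$.** Let $A_j$ predict the label distribution induced by a uniform parameter that agrees with the sample and solves $Gw=(0,j)$. If there is no such parameter, it predicts arbitrarily.

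For $j=J$, the prediction is uniform on an affine subspace that contains $Y$. Its loss in bits is therefore at most the number of undetermined coordinates in $X$. A coordinate is undetermined only if it is unseen and its column of $G$ lies in the span of the other unseen columns. Hence
$$
\mathbb E R_n(A_J,P)\le(\log2)\,\beta u_n\,\mathbb E\min\{1,2^{S-r-d}\},\qquad S\sim\mathrm{Bin}\big(M-1,(1-\beta)^n\big).
$$
The mean of $S$ is at most $r+d-\gamma+1$. Split at $S=r+d-\gamma/2$ and apply Bernstein's inequality. Since $\gamma^2/r\asymp d^{1/4}$, the last expectation is at most $\epsilon_d:=Ce^{-c'd^{1/4}}$, for absolute constants $C,c'>0$.

**Step 3: An arbitrary procedure.** The Bayes risk is the conditional entropy of $Y$. With $N$ training examples, split the unseen coordinates into the set $H$ of those in $X$ and the set $H'$ of the others.

Suppose the columns of $G_0$ in $H'$ span $\mathbb F_2^r$. Then every assignment on $H$ has the same number of completions in $\ker G_0$ that agree with the sample. The conditional entropy is then $|H|$ bits. Summing over the possible members of $H$,
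$$
\mathbb E R_N(B,P)\ge(\log2)\,\beta u_N\big(1-\mathbb E\min\{1,2^{r-S'}\}\big),\qquad S'\sim\mathrm{Bin}\big(M-1,(1-\beta)^{N+1}\big).
$$
The mean of $S'$ lies between $r+\gamma-1$ and $a_1+1$. Splitting at $S'=r+\gamma/2$ bounds the last expectation by $\epsilon_d$, after adjusting the absolute constants.

**Step 4: Conclusion.** By (4),
$$
\Delta_L^{\log}\ge(\log2)\,\beta u_{N+1}\big(1-(1+2L)\epsilon_d\big).
$$
Now apply (12) and $d\log2=(1-o(1))\log K$. None of the relative error terms depends on $n$ or $m$. ∎

### B.5 Proof of Theorem 5.6

Fix the inputs and seeds. Color each $y\in\{0,1\}^q$ by an index $j(y)$ that minimizes $\mathrm{cv}_j(y)$. For $W\subseteq\{0,1\}^q$, let $e(W)$ be the number of cube edges with both endpoints in $W$. In Steps 1 and 2, suppose that $W$ uses only two colors, say 1 and 2.

**Step 1: Edges in one subcube.** Fix a set $I$ of $m+1$ indices, and let $Q$ be a subcube whose free coordinates are $I$. The labels outside $I$ are constant on $Q$. The predictions of the two learners on $I$ therefore define two points $c_1,c_2\in Q$. Let $\delta_I(y)$ be the Hamming distance from $y$ to $c_{j(y)}$. For uniformly random $I$,
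$$
\mathbb E_I\,\delta_I(y)=(m+1)\,\mathrm{cv}(y).
$$

Consider an edge $\{y,y'\}$ of $W\cap Q$ in direction $i$. If an endpoint differs from its own point $c_{j(\cdot)}$ at coordinate $i$, charge the edge to that endpoint. Each $y$ receives at most $\delta_I(y)$ such charges.

Otherwise the endpoints have different colors, and $c_1,c_2$ differ at $i$. Charge the edge to an endpoint with the larger value of $\delta_I$, say $y$. By the triangle inequality, $c_1$ and $c_2$ differ in at most $2\delta_I(y)+1$ coordinates. So if $\delta_I(y)\ge1$, then $y$ receives at most $3\delta_I(y)$ charges of this kind. If $\delta_I(y)=0$, the edge is $\{c_1,c_2\}$.

Thus $e(W\cap Q)\le1+4\sum_{y\in W\cap Q}\delta_I(y)$. Because the sum is an integer,
$$
e(W\cap Q)\ge2\quad\Longrightarrow\quad e(W\cap Q)\le5\sum_{y\in W\cap Q}\delta_I(y). \tag{13}
$$

**Step 2: Averaging over subcubes.** Call an edge of $W$ *accompanied* if its direction is in $I$ and it shares an endpoint with another edge of $W$ whose direction is in $I$. By (13), there are at most $5\sum_{y\in W}\delta_I(y)$ accompanied edges.

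Let $D_y$ be the degree of $y$ in $W$. For random $I$, an edge at $y$ is accompanied with probability at least
$$
\frac{m+1}q\Big(1-\Big(1-\frac{D_y-1}N\Big)^m\Big)\ge\frac{m+1}{2q}\min\Big\{1,\frac{m(D_y-1)}N\Big\}.
$$
Summing over endpoints counts each edge twice. Hence
$$
\sum_{y\in W}D_y\min\Big\{1,\frac{m(D_y-1)}N\Big\}\le20q\sum_{y\in W}\mathrm{cv}(y).
$$
Let $\tau\in(0,1]$. Whenever $D_y>1+\tau N/m$, the minimum on the left is at least $\tau$. Treating the remaining vertices separately gives
$$
e(W)=\frac12\sum_{y\in W}D_y\le\sum_{y\in W}\Big(\frac12+\frac{\tau N}{2m}+\frac{10q}\tau\,\mathrm{cv}(y)\Big). \tag{14}
$$

**Step 3: Existence of the assignment.** For a general $W$, apply (14) to the vertices of each pair of colors and add the results. Every edge is counted at least once, and every vertex is counted $K-1$ times. With $\tau=10(K-1)/L$, the definition (1) gives
$$
e(W)\le\sum_{y\in W}b(y)\qquad\text{for every }W.
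$$
This is Hall's condition for matching each edge to one of $b(y)$ copies of an endpoint $y$. So the assignment exists. Choosing the first valid assignment in a fixed order makes the procedure measurable.

**Step 4: Risk.** After the insertion, the $q$ examples are i.i.d., and the test position is uniform and independent of them. If $y$ is their true labeling, the procedure errs exactly when the test edge is assigned to $y$. Its risk is therefore at most $\mathbb E\,b(y)/q$. Also,
$$
\mathbb E\,\mathrm{cv}(y)\le\min_j\mathbb E\,\mathrm{cv}_j(y)=\min_jR_n(A_j,P).
$$
Substituting into (1) proves the oracle inequality.

For $2\le L<10(K-1)$, Proposition 5.1 gives a remainder of order $1/(Lm)$, with a constant depending only on $K$. The matching lower bound for all $L\ge2$ follows from (3) and monotonicity in $K$. ∎
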